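# A Two-Sided Comparison of the Eirola–Nevanlinna Method and GMRES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vuik and Van der Vorst proved that $k$ steps of the Eirola–Nevanlinna (EN) method cannot give a smaller residual than $2k$ steps of GMRES. We complement this with an identity and with upper bounds, valid in exact arithmetic when EN does not break down. The $k$th EN residual equals the $k$th GMRES residual multiplied by the $k$ updated iteration matrices. The ratio of their norms is therefore at most $\min\{\|E_0\|^k,2w(E_0)^k\}$, where $E_0$ is the initial iteration matrix and $w$ is the numerical radius. Both factors are best possible. For arbitrary $E_0$ we bound the ratio, on average over the steps, by the large singular values of $E_0$. If the preconditioned matrix is definite, the number of extra steps that EN may need is bounded independently of the tolerance. We also determine which convergence curves the two methods can have together, for prescribed eigenvalues, during the first $\lfloor (n-1)/2\rfloor$ EN steps on a system for which GMRES needs $n$ steps.

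## INTRODUCTION

The EN method (Eirola and Nevanlinna, 1989) solves $Ax=b$ while improving an approximate inverse of $A$ by rank-one updates. Vuik and Van der Vorst (1992, Theorem 3.1) showed that its $k$th residual $r_k$ lies in the affine space over which $2k$ steps of GMRES (Saad and Schultz, 1986) minimize, so that $\|r_k\|\ge\|r^G_{2k}\|$. This limits how fast EN can be, but leaves open how far it can fall behind. Barring breakdown, EN is known to terminate within $n$ steps, and Yang and Gallivan (1995) developed a family of EN-like methods from its connection with Broyden's methods. For the related flexible GMRES method, Güttel and Nyman (2026) give sharp residual bounds in terms of the accuracy of the inner solves. We know of no earlier upper bound for the EN residual in terms of the GMRES residual of the same system.

Section 1 describes the two methods. In Section 2 we prove, in the absence of breakdown, an exact relation between $r_k$ and $r_k^G$, and deduce our main estimate

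$$\|r^G_{2k}\|\le\|r_k\|\le\min\{\|E_0\|^k,\,2w(E_0)^k\}\,\|r_k^G\|.$$

In particular, EN never needs more steps than GMRES if $\|E_0\|\le1$. In Section 3 we allow $E_0$ to be large. We obtain bounds on average over the steps and, for definite problems, an additive bound on the number of steps. In Section 4 we show that the main estimate is sharp, and we construct systems with prescribed convergence curves. That section ends with an indefinite example in which the EN residual grows exponentially in $n$ although $\|E_0^2\|=\frac12$. Thus the spectral radius criterion suggested by Vuik and Van der Vorst (1992, Section 4.1) gives no guarantee independent of the dimension.

## 1. THE GMRES AND EN METHODS

Let $A,H_0\in\mathbb R^{n\times n}$ be nonsingular, and put $B=AH_0$ and $r_0=b-Ax_0$. Norms are Euclidean and arithmetic is exact. We write $K^j(T;x)=\operatorname{span}\{x,\dots,T^{j-1}x\}$, with $K^0=\{0\}$. The residual $r_j^G$ of GMRES, postconditioned by $H_0$, is the shortest vector in $r_0+K^j(B;Br_0)$.

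Step $k$ of EN is

$$
\begin{gathered}
E_k=I-AH_k,\qquad \xi_k=E_kr_k,\qquad u_k=H_k\xi_k,\qquad v_k=E_k^TAu_k/\|Au_k\|^2,\\
H_{k+1}=H_k+u_kv_k^T,\qquad x_{k+1}=x_k+H_{k+1}r_k,\qquad r_{k+1}=b-Ax_{k+1}.
\end{gathered}
$$

If $\xi_k=0$ we take $H_{k+1}=H_k$, and all later residuals vanish. The method *breaks down* if some $H_k$ is singular.

The following facts go back to Eirola and Nevanlinna (1989). Suppose that $H_k$ is nonsingular and $\xi_k\ne0$, and put

$$q_k=AH_kr_k=r_k-\xi_k,\qquad \mu_k=v_k^Tr_k .$$

Since $Au_k=(I-E_k)E_kr_k=E_kq_k$, we have

$$v_k^Tq_k=1,\qquad E_{k+1}=E_k-E_kq_kv_k^T,\qquad r_{k+1}=E_{k+1}r_k=\xi_k-\mu_kE_kq_k. \tag{1.1}$$

Moreover,

$$\det H_{k+1}=(1+v_k^T\xi_k)\det H_k=\mu_k\det H_k. \tag{1.2}$$

With $c_k=Au_k/\|Au_k\|$, the update reads $E_{k+1}=(I-c_kc_k^T)E_k$. As $c_k$ lies in the range of $E_k$, the vectors $c_k$ are orthonormal by induction. Let $Q_k$ be the orthogonal projection onto the complement of $c_0,\dots,c_{k-1}$, with $Q_0=I$. Then

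$$E_k=Q_kE_0,\qquad \xi_k=Q_kE_0r_k,\qquad Au_k=Q_kB\xi_k,\qquad r_{k+1}=Q_{k+1}\xi_k. \tag{1.3}$$

We call $B$ *definite* if $x^TBx\ne0$ for all real $x\ne0$. In this case there is no breakdown. Indeed, $AH_k=I-Q_k+Q_kB$, so $AH_kx=0$ implies $x=Q_kx$ and $x^TBx=0$.

The numerical radius of a matrix $T$ is $w(T)=\max\{|x^*Tx|:x\in\mathbb C^n,\ \|x\|=1\}$. The matrix $B$ is definite if $w(E_0)<1$. It is also definite if $\|E_0\|\le1$, for then $2x^TBx\ge\|Bx\|^2$.

## 2. AN EXACT RELATION BETWEEN THE RESIDUALS

Suppose that we stopped updating after $k$ steps and continued with a polynomial method. The residuals available after $j$ further steps would form the affine space

$$R_k^j=\{p(AH_k)r_k:\deg p\le j,\ p(0)=1\}=r_k+K^j(E_k;q_k).$$

Thus $R_k^0=\{r_k\}$, and $r_j^G$ is the shortest vector in $R_0^j$. Each $R_k^j$ lies in the range of $Q_k$. The next lemma describes the effect of one EN step on these spaces.

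**LEMMA 2.1.** *If $H_k$ and $H_{k+1}$ are nonsingular, then for every $j\ge0$*

$$E_{k+1}R_k^{j+1}\subset R_{k+1}^j\subset R_k^{j+2}. \tag{2.1}$$

*Proof.* If $\xi_k=0$, then $q_k=r_k$, $E_{k+1}r_k=0$ and $R_{k+1}^j=\{0\}$, and (2.1) is clear. Otherwise $\mu_k\ne0$ by (1.2). From (1.1) we get $E_{k+1}q_k=0$, and therefore

$$q_{k+1}=(I-E_{k+1})E_{k+1}r_k=E_{k+1}(r_k-r_{k+1})=\mu_kE_{k+1}E_kq_k. \tag{2.2}$$

Using (1.1) once more, we find

$$E_{k+1}E_k=E_{k+1}^2+\mu_k^{-1}q_{k+1}v_k^T. \tag{2.3}$$

We claim that $E_{k+1}E_k^iq_k\in K^i(E_{k+1};q_{k+1})$ for all $i\ge0$. For $i=0$ the vector is zero. By (2.3), the vector $E_{k+1}E_k^{i+1}q_k$ differs from $E_{k+1}(E_{k+1}E_k^iq_k)$ by a multiple of $q_{k+1}$, which is the induction step. Together with $E_{k+1}r_k=r_{k+1}$, the claim gives the first inclusion.

By (1.1), $r_{k+1}\in R_k^2$, and $E_{k+1}$ maps $K^i(E_k;q_k)$ into $K^{i+1}(E_k;q_k)$. By (2.2), $q_{k+1}\in K^3(E_k;q_k)$. Hence $K^j(E_{k+1};q_{k+1})\subset K^{j+2}(E_k;q_k)$, which gives the second inclusion. ■

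Iteration of the second inclusion yields $r_k\in R_0^{2k}$, the result of Vuik and Van der Vorst. Iteration of the first yields $E_k\cdots E_1R_0^k\subset R_k^0=\{r_k\}$. We state this as a theorem.

**THEOREM 2.2.** *If $H_0,\dots,H_k$ are nonsingular, then $r_k=E_k\cdots E_1\,p(B)r_0$ for every polynomial $p$ of degree at most $k$ with $p(0)=1$. In particular,*

$$r_k=E_kE_{k-1}\cdots E_1\,r_k^G. \tag{2.4}$$

The proof uses no property of $v_k$ other than $v_k^Tq_k=1$, so (2.4) also holds for the EN-like methods of Yang and Gallivan (1995) that use this normalization. The identity may be viewed as a quantitative counterpart of the termination theorems for rank-one updates; see Gay (1979) and O'Leary (1995) for Broyden's methods. Krylov subspaces of the projected matrices $Q_kB$ are also the basis of the nested methods of de Sturler (1996).

To estimate the product in (2.4), we use the classical inequality $\|S\|\le2w(S)$ and Berger's power inequality $w(S^k)\le w(S)^k$ (see Pearcy, 1966).

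**LEMMA 2.3.** *For a square matrix $T$ and any orthogonal projections $Q_1,\dots,Q_k$, we have $\|Q_kT\cdots Q_1T\|\le2w(T)^k$.*

*Proof.* Let $C$ be the cyclic forward shift of order $k+2$. The matrix $C\otimes T$ is unitarily similar to a direct sum of matrices $\zeta T$ with $|\zeta|=1$, so its numerical radius is $w(T)$. Put

$$P=I\oplus Q_1\oplus\dots\oplus Q_k\oplus0,\qquad S=P(C\otimes T)P.$$

Then $w(S)\le w(T)$. With $Q_0=I$, the only blocks of $S$ that can be nonzero are the subdiagonal blocks $Q_jTQ_{j-1}$, $1\le j\le k$. Hence $Q_kT\cdots Q_1T$ is a block of $S^k$, and $\|S^k\|\le2w(S)^k\le2w(T)^k$. ■

**THEOREM 2.4.** *If $H_0,\dots,H_k$ are nonsingular, then*

$$\|r_{2k}^G\|\le\|r_k\|\le\min\{\|E_0\|^k,\,2w(E_0)^k\}\,\|r_k^G\|. \tag{2.5}$$

*Proof.* The lower bound follows from $r_k\in R_0^{2k}$. For the upper bound, substitute $E_j=Q_jE_0$ in (2.4), and use either $\|Q_j\|\le1$ or Lemma 2.3. ■

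Let $N^{EN}(\varepsilon)$ and $N^G(\varepsilon)$ be the first steps at which the two residual norms are at most $\varepsilon$. If $\|E_0\|\le1$, there is no breakdown, and for every right-hand side

$$\tfrac12N^G(\varepsilon)\le N^{EN}(\varepsilon)\le N^G(\varepsilon).$$

An EN step can be carried out with two multiplications by $A$ and by $H_0$. So in this case EN needs between one and two times as many of these multiplications as GMRES. If we know only that $w(E_0)<1$, we still have $N^{EN}(2\varepsilon)\le N^G(\varepsilon)$.

## 3. ITERATION MATRICES WITH LARGE SINGULAR VALUES

A single large singular value of $E_0$ can make the upper bound in (2.5) grow exponentially. We will see in Section 4.1 that such a loss can really occur at any prescribed step. Here we show that it cannot occur at many steps.

Let $\sigma_1,\dots,\sigma_n$ be the singular values of $E_0$. Write $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$, and define

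$$\Delta(\tau)=\sum_l(\sigma_l^2-\tau^2)_+,\qquad \delta=\min_{x\ne0}\frac{(x^TBx)^2}{\|x\|^2\|Bx\|^2}.$$

If at most $p$ singular values exceed $\tau$, then $\Delta(\tau)\le p\|E_0\|^2$. The number $\delta$ is positive exactly when $B$ is definite. In the sums below, a term with $r_k=0$ is taken to be zero. For the other terms $r_k^G\ne0$, by (2.4).

**THEOREM 3.1.** *Let $H_0,\dots,H_m$ be nonsingular. Then*

$$\sum_{k=1}^m\frac1k\left(\log^+\frac{\|r_k\|}{\|r_k^G\|}\right)^2\le2m\,\Delta(1), \tag{3.1}$$

*and, for $0<\tau<1$,*

$$\sum_{k=1}^m\log^+\frac{\|r_k\|}{\|r_k^G\|}\le\frac{4m\,\Delta(\tau)}{1-\tau^2}. \tag{3.2}$$

*If $B$ is definite, then for every $\tau>0$*

$$\sum_{k=1}^m\log^+\frac{\|r_k\|}{\tau^k\|r_k^G\|}\le\frac{2m\,\Delta(\tau)}{\delta\tau^2}. \tag{3.3}$$

For $\|E_0\|\le1$, inequality (3.1) reduces to $\|r_k\|\le\|r_k^G\|$. In general, (3.2) bounds the geometric mean of the ratios $\|r_k\|/\|r_k^G\|$ independently of $m$, $r_0$ and $\|B^{-1}\|$.

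The proof rests on a geometric form of the weighted Hardy inequality. We include the usual argument for that inequality (compare Hardy, Littlewood and Pólya, 1952, Chapter IX). We write $\hat y=y/\|y\|$. Recall that the shortest vector $y$ of an affine space satisfies $y^Tx=\|y\|^2$ for every $x$ in that space.

**LEMMA 3.2.** *Let $y_0,\dots,y_p$ be the shortest vectors of affine spaces $Y_0\supset\dots\supset Y_p$, and let $T$ be $E_0$ or $E_0^T$. Then, omitting terms with $y_i=0$,*

$$\sum_{i=1}^p\left(1-\frac{\|y_{i-1}\|^2}{\|y_i\|^2}\right)\big(\|T\hat y_i\|^2-\tau^2\big)_+\le4\Delta(\tau).$$

*Proof.* Put $y_{-1}=0$ and $\nu_i=\|y_i\|^2$. Since $y_i^Ty_j=\nu_i$ for $i\le j$, the differences $y_i-y_{i-1}$ are orthogonal, with squared norms $\nu_i-\nu_{i-1}$.

For a unit vector $x$, let $a_i=x^Ty_i/\nu_i$, with $a_i=0$ if $y_i=0$. Then

$$2a_i\,x^T(y_i-y_{i-1})=2\nu_ia_i^2-2\nu_{i-1}a_ia_{i-1}\ge(\nu_i-\nu_{i-1})a_i^2+\nu_ia_i^2-\nu_{i-1}a_{i-1}^2 .$$

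Summation over $0\le i\le p$ shows that $S=\sum(\nu_i-\nu_{i-1})a_i^2$ satisfies

$$S\le2x^T\sum a_i(y_i-y_{i-1})\le2\sqrt S .$$

Hence $S\le4$, that is,

$$\sum_i(1-\nu_{i-1}/\nu_i)(x^T\hat y_i)^2\le4.$$

Apply this to each right singular vector $x_l$ of $T$, and use

$$(\|T\hat y\|^2-\tau^2)_+\le\sum_l(\sigma_l^2-\tau^2)_+(x_l^T\hat y)^2 .\qquad ■$$

*Proof of Theorem 3.1.* After decreasing $m$ if necessary, we may assume that $r_m\ne0$. Let $s_i^j$ be the shortest vector in $R_i^j$. For $0\le i\le k\le m$, Lemma 2.1 gives $r_k=E_k\cdots E_{i+1}s_i^{k-i}$, so $s_i^{k-i}\neq0$. For $1\le i\le k\le m$ we put

$$t_{ik}=\frac{\|s_i^{k-i}\|^2}{\|s_{i-1}^{k-i+1}\|^2},\qquad\text{so that}\qquad\frac{\|r_k\|^2}{\|r_k^G\|^2}=\prod_{i=1}^kt_{ik}. \tag{3.4}$$

The vector $Q_iE_0s_{i-1}^{k-i+1}$ belongs to $R_i^{k-i}$, and $Q_is_i^{k-i}=s_i^{k-i}$. It follows that $\|s_i^{k-i}\|^2=(s_i^{k-i})^TE_0s_{i-1}^{k-i+1}$, and hence

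$$t_{ik}\le\|E_0^T\hat s_i^{\,k-i}\|^2,\qquad t_{ik}\le\|E_0\hat s_{i-1}^{\,k-i+1}\|^2. \tag{3.5}$$

First fix $d=i+k$, where $2\le d\le2m$. By Lemma 2.1, the spaces $Y_i=R_i^{d-2i}$, $0\le i\le d/2$, form a decreasing chain. Their shortest vectors satisfy

$$y_i=s_i^{k-i},\qquad \|y_{i-1}\|=\|s_{i-1}^{k-i+2}\|\le\|s_{i-1}^{k-i+1}\|.$$

So the weight of the $i$th term in Lemma 3.2 is at least $(1-1/t_{ik})_+$. We use the first inequality in (3.5) and sum over $d$. For $0<\tau\le1$ this gives

$$\sum_{1\le i\le k\le m}(1-1/t_{ik})_+\,(t_{ik}-\tau^2)\le8m\,\Delta(\tau). \tag{3.6}$$

For $t\ge1$ we have $(1-1/t)(t-1)\ge(\log t)^2$. By (3.4) and the Cauchy–Schwarz inequality,

$$\frac1k\left(\log^+\frac{\|r_k\|}{\|r_k^G\|}\right)^2\le\frac14\sum_{i=1}^k(\log^+t_{ik})^2 .$$

Thus (3.6) with $\tau=1$ proves (3.1). For $\tau<1$ and $t\ge1$ we have

$$(1-1/t)(t-\tau^2)=(t-1)(1-\tau^2/t)\ge(1-\tau^2)\log t,$$

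and (3.2) follows from (3.4) and (3.6).

Now let $B$ be definite, and fix $i$. For $x=s_{i-1}^j$, all vectors $x-\gamma AH_{i-1}x=x-\gamma Q_{i-1}Bx$ belong to $R_{i-1}^{j+1}$. Minimization over $\gamma$, as in Eisenstat, Elman and Schultz (1983), gives

$$\|s_{i-1}^{j+1}\|^2\le(1-\delta)\|s_{i-1}^j\|^2 .$$

We apply Lemma 3.2 to the chain $R_{i-1}^{m-i+2}\supset\dots\supset R_{i-1}^1$, in which all weights are at least $\delta$. With the second inequality in (3.5), this yields

$$\sum_{k=i}^m(t_{ik}-\tau^2)_+\le4\Delta(\tau)/\delta .$$

Since $\log^+(t/\tau^2)\le(t-\tau^2)_+/\tau^2$, summation over $i$ and (3.4) prove (3.3). ■

For definite problems we obtain a bound on the number of steps that needs no assumption on the scaling of $H_0$.

**COROLLARY 3.3.** *Let $B$ be definite, let $0<\tau<1$, and let $\ell$ be a positive integer with*

$$\ell\ge\frac{4\Delta(\tau)}{\delta\tau^2\log(1/\tau)}.$$

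*Among any $\ell$ consecutive indices there is a $k$ with $\|r_k\|\le\|r_k^G\|$. Hence $N^{EN}(\varepsilon)<N^G(\varepsilon)+\ell$ for every $r_0$ and every $\varepsilon>0$.*

*Proof.* Suppose that $\|r_k\|>\|r_k^G\|$ for $m-\ell<k\le m$. Then $m\ge\ell$, and these indices have sum at least $\ell(m+1)/2$. The left side of (3.3) is therefore at least $\frac12\ell(m+1)\log(1/\tau)$, which exceeds the right side. This contradiction proves the first assertion. The second follows because the GMRES residual norms do not increase. ■

## 4. SHARPNESS OF THE COMPARISON

In this section $H_0=I$ unless stated otherwise.

### 4.1. *The Factors in the Upper Bound*

**THEOREM 4.1.** *Let $F$ be a real square matrix with $I-F$ nonsingular, let $k\ge1$, and let $0<\eta\le1$. There is a diagonal matrix $D$ of order $k$, with $\|D\|<\eta$, that has the following property. For $E_0=D\oplus F$ and suitable $r_0$, the matrices $H_0,\dots,H_k$ are nonsingular and $\|r_k\|/\|r_k^G\|$ is arbitrarily close to $\|F^k\|$.*

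*Proof.* Choose distinct diagonal entries for $D$ in $(0,\eta)$ and outside the spectrum of $F$. Let $a=(1,\dots,1)^T\in\mathbb R^k$.

We first apply EN to the definite matrix $I-D$ with initial residual $a$. We claim that $R_j^{k-j}$ is the whole range of $Q_j$ for $0\le j\le k$. For $j=0$ this holds because $a$ is a cyclic vector of $D$. If it holds for some $j<k$, then $r_j\ne0$. Since $r_j^T\xi_j=r_j^TDr_j>0$, also $\xi_j\ne0$. As $D$ is positive definite, $Q_jD$ maps the range of $Q_j$ onto itself, so $E_{j+1}$ maps it onto the range of $Q_{j+1}$. Lemma 2.1 now gives the claim for $j+1$. Thus $\xi_0,\dots,\xi_{k-1}$ are nonzero, and $Q_k=0$.

Next take $E_0=D\oplus F$ and $r_0=(a,\varepsilon z)$. For $\varepsilon=0$, the vectors $\xi_0,\dots,\xi_{k-1}$ are nonzero, the matrices $H_0,\dots,H_k$ are nonsingular, and $E_k\cdots E_1=0\oplus F^k$. By continuity there is no breakdown in these steps for small $\varepsilon$, and the product tends to $0\oplus F^k$ as $\varepsilon\to0$.

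Let $p$ be the polynomial of degree $k$ with $p(0)=1$ and $p(I-D)=0$. The vector $r_k^G$ is the component of $p(A)r_0=\varepsilon(0,p(I-F)z)$ orthogonal to $K^k(A;Ar_0)$. This subspace tends to $\mathbb R^k\oplus0$, so $r_k^G/\varepsilon\to(0,p(I-F)z)$. Since $p(I-F)$ is nonsingular, we can choose $z$ so that $F^k$ attains its norm at $p(I-F)z$. The assertion follows from (2.4). ■

For $\tau>0$, take the scalar $F=-\tau$ and $\eta=\min\{\tau,1\}$. Then the factor $\|E_0\|^k=\tau^k$ in (2.5) is approached by symmetric positive definite matrices $A$. If $\tau>1$, only one singular value of $E_0$ exceeds one. This explains why Theorem 3.1 involves a sum over the steps.

For the other factor, take the weighted shift $F$ of order $k+1$ with weights $\tau(\sqrt2,1,\dots,1,\sqrt2)$, or with the single weight $2\tau$ if $k=1$. It satisfies $w(F)=\tau$ and $\|F^k\|=2\tau^k$ (Crabb, 1971). Hence $2w(E_0)^k$ cannot be lowered either, for any $k$ or any value of $w(E_0)$.

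### 4.2. *Prescribed Convergence Curves*

Greenbaum, Pták and Strakoš (1996) showed that every nonincreasing GMRES curve occurs for every choice of nonzero eigenvalues. Matalon and Spillane (2025) prescribe two curves at once, for GMRES and weighted GMRES. We adapt the construction of Greenbaum et al. to the pair GMRES and EN.

Given $g_0\ge\dots\ge g_{n-1}>0$, put $g_j=0$ for $j\ge n$. With the standard basis $e_1,\dots,e_n$, define

$$f_i=(g_{i-1}^2-g_i^2)^{1/2},\qquad y_j=\sum_{i>j}f_ie_i,\qquad W_j=\operatorname{span}\{e_1,\dots,e_j\}.$$

Then $\|y_j\|=g_j$.

**LEMMA 4.2.** *Let $r_0=z_0=y_0$, and let $z_1,\dots,z_{n-1}$ satisfy $d_j:=z_{j-1}-z_j\in W_j\setminus W_{j-1}$. Let $A$ be nonsingular, with $Az_{j-1}=\alpha_jd_j$ for $1\le j<n$. Then $r_j^G=y_j$ for all $j$.*

*Suppose in addition that $2m<n$, and that for $1\le k\le m$ we have $\alpha_{2k-1}=1$ and $d_{2k}\perp z_j$ whenever $2k\le j\le2m$. Then $H_0,\dots,H_m$ are nonsingular and $r_k=z_{2k}$ for $k\le m$.*

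*Proof.* Since $z_0\notin W_{n-1}$, the $z_j$ form a basis, and all $\alpha_j$ are nonzero. For $j<n$ we have $K^j(A;r_0)=\operatorname{span}\{z_0,\dots,z_{j-1}\}$, and its image under $A$ is $W_j$. This gives $r_j^G=y_j$.

Assume that $k<m$, that $r_k=z_{2k}$, and that $c_0,\dots,c_{k-1}$ are multiples of $d_2,\dots,d_{2k}$. Then (1.3) gives

$$\xi_k=z_{2k+1},\qquad Au_k=\alpha_{2k+2}d_{2k+2},\qquad r_{k+1}=z_{2k+2}.$$

Hence $\mu_k=1/\alpha_{2k+2}\ne0$, and the induction continues. ■

Without a restriction on $E_0$, the inequality of Vuik and Van der Vorst is, apart from one borderline case, the only relation between the curves in the range where it is nontrivial.

**THEOREM 4.3.** *Let $g_0\ge\dots\ge g_{n-1}>0$, let $2m<n$, and let $h_1,\dots,h_m\ge0$. Let $n$ nonzero eigenvalues be given, closed under conjugation with multiplicities. The following are equivalent.*

(i) *There is a real system with these eigenvalues for which $H_0,\dots,H_m$ are nonsingular, $\|r_j^G\|=g_j$ for $j<n$, and $\|r_k\|=h_k$ for $1\le k\le m$.*

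(ii) *For each $k=1,\dots,m$, either $h_k>g_{2k}$, or $h_k=g_{2k}<g_{2k-1}$.*

*Proof.* Assume (i). Then $h_k\ge g_{2k}$ by (2.5). Since $g_{n-1}>0$, every vector equals $p(A)r_0$ for a unique $p$ of degree less than $n$. By (1.1)–(1.3) and induction, the degrees of $r_k$, $\xi_k$ and $c_k$ are exactly $2k$, $2k+1$ and $2k+2$, as long as these numbers are at most $2m$. If $h_k=g_{2k}=g_{2k-1}$, uniqueness of the shortest vector would give $r_k=r_{2k}^G=r_{2k-1}^G$. This vector has degree less than $2k$, a contradiction.

Assume (ii). For each $k\le m$ we choose real $\eta,\eta',\beta$ with

$$\eta^2+\eta'^2=\beta\eta+f_{2k}\eta'=h_k^2-g_{2k}^2,\qquad \eta'\ne f_{2k},\qquad \beta\ne f_{2k-1}.$$

If $h_k=g_{2k}$, then $f_{2k}>0$, and we take $\eta=\eta'=0$ and any $\beta\ne f_{2k-1}$. Otherwise we take a point $(\eta,\eta')$ on the circle with

$$\eta\ne0,\qquad \eta'\ne f_{2k},\qquad f_{2k-1}\eta+f_{2k}\eta'\ne h_k^2-g_{2k}^2,$$

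and solve for $\beta$. Only finitely many points of the circle are excluded. Put

$$z_{2k-1}=y_{2k-1}+\beta e_{2k-1},\qquad z_{2k}=y_{2k}+\eta e_{2k-1}+\eta'e_{2k},$$

and $z_j=z_{j-1}-e_j$ for $2m<j<n$. Then $d_j\in W_j\setminus W_{j-1}$ and $\|z_{2k}\|=h_k$. The vector

$$d_{2k}=(\beta-\eta)e_{2k-1}+(f_{2k}-\eta')e_{2k}$$

is orthogonal to $z_{2k}$ by the choice of $\beta$. It is orthogonal to $z_j$ for $2k<j\le2m$, because these vectors are orthogonal to $W_{2k}$.

Define $(I-A)z_{j-1}=z_j$ for $1\le j<n$. In the basis $z_0,\dots,z_{n-1}$, the matrix $I-A$ is then a companion matrix. We choose its last column so that $A$ has the given eigenvalues. Lemma 4.2, with all $\alpha_j=1$, gives (i). ■

If $\|E_0\|<1$, then (2.5) confines $\|r_k\|$ to $[g_{2k},g_k)$ for $1\le k<n$. We now show that this is the exact range, whatever the strictly decreasing GMRES curve may be.

**THEOREM 4.4.** *Let $g_0>\dots>g_{n-1}>0$. There are $A$ and $r_0$, with $\|r_j^G\|=g_j$ for all $j$, such that the following holds for $H_0=\gamma I$, $0<\gamma\le1$.*

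(i) *We have $\|E_0\|<1$.*

(ii) *If $\gamma=1$, then $r_k=r_{2k}^G$ for all $k$.*

(iii) *Each $\|r_k\|$ is continuous in $\gamma$ and tends to $g_k$ as $\gamma\to0$.*

*Thus, for each $k$ with $1\le k<n$, the norm $\|r_k\|$ takes every value in $[g_{2k},g_k)$.*

*Proof.* The vectors $a_k=y_{2k}-y_{2k+2}$, $0\le2k<n$, are nonzero and mutually orthogonal, and $y_{2k}=\sum_{j\ge k}a_j$. For $0<\varepsilon<\min_k\|a_k\|^2$, define

$$Z=\frac1\varepsilon\sum_{2k<n}y_{2k}a_k^T-\sum_{2k+2\le n}\frac{\|a_k\|^2-\varepsilon}{f_{2k+1}f_{2k+2}}\,e_{2k+1}e_{2k+2}^T .$$

Write $x=x'+x''$, with $x'$ in the span of the $a_k$ and $x''$ orthogonal to it. The first part of $Z$ contributes to $x^TZx$ the amount

$$\frac1\varepsilon\sum_{j\ge k}(a_j^Tx)(a_k^Tx)\ge\frac1{2\varepsilon}\sum_k(a_k^Tx)^2 .$$

The second part of $Z$, taken with its minus sign, stays bounded as $\varepsilon\to0$. Its quadratic form at $x''$ is $(1-O(\varepsilon))\|x''\|^2$, because $x''$ is a combination of the vectors $f_{2k+2}e_{2k+1}-f_{2k+1}e_{2k+2}$. Hence there are constants $c,C>0$ such that, for small $\varepsilon$,

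$$x^TZx\ge\frac c\varepsilon\|x'\|^2-C\|x'\|(\|x'\|+\|x''\|)+\frac34\|x''\|^2 .$$

Fix $\varepsilon$ so small that the right side exceeds $\frac12\|x\|^2$ for all $x\ne0$, and put $A=Z^{-1}$. With $x=Ay$, the inequality $x^TZx>\frac12\|x\|^2$ becomes $\|(I-A)y\|<\|y\|$. Therefore $\|I-\gamma A\|<1$ for $0<\gamma\le1$, which is (i).

Put $z_{2k}=y_{2k}$ and, for $2k+2\le n$, put $z_{2k+1}=y_{2k}-(\varepsilon/f_{2k+1})e_{2k+1}$. Direct substitution gives

$$Z(z_{2k}-z_{2k+1})=z_{2k},\qquad Z(z_{2k+1}-z_{2k+2})=\big(\|a_k\|^2/\varepsilon-1\big)z_{2k+1}.$$

The difference $z_{2k+1}-z_{2k+2}$ lies in $\operatorname{span}\{e_{2k+1},e_{2k+2}\}$, and all later $z_j$ are orthogonal to this plane. So Lemma 4.2 applies with $m=\lfloor(n-1)/2\rfloor$. It gives the GMRES curve and, for $\gamma=1$, the equalities $r_k=y_{2k}$ for $k\le m$. The vector $z_{n-1}$ is an eigenvector of $A$. It equals $r_m$ if $n$ is odd and $\xi_m$ if $n$ is even. In both cases (1.3) gives $r_{m+1}=0$, and (ii) follows.

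For general $\gamma$, the recursion (1.3) reads

$$\xi_k=Q_k(I-\gamma A)r_k,\qquad c_k=\pm\frac{Q_kA\xi_k}{\|Q_kA\xi_k\|},\qquad r_{k+1}=Q_{k+1}\xi_k .$$

These formulas also make sense for $\gamma=0$. They then define the GCR method, whose residuals are those of GMRES because $A$ is definite (Eisenstat, Elman and Schultz, 1983). They show that $r_k$ is continuous at every $\gamma\in[0,1]$ at which $\xi_0,\dots,\xi_{k-1}$ are nonzero. At any other $\gamma$, let $\xi_j$ be the first of these vectors to vanish. It is continuous there, and $\|r_k\|\le\|\xi_j\|$ for all parameter values, so $r_k$ is continuous there too. This proves (iii). ■

The limit in (iii) agrees with the resemblance to GMRES that Vuik and Van der Vorst (1992, Section 4.1) observed and explained for small scaling parameters.

### 4.3. *An Example with Small Spectral Radius*

Theorem 4.3 shows that the eigenvalues alone do not control EN, but it gives no bound on the norms of the matrices involved. In the following example the condition number of $A$ is bounded, and the stationary iteration converges at a rate independent of $n$.

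**EXAMPLE 1.** Let $n=2m\ge4$, and let $e_j,e_j'$ be an orthonormal basis, with $j$ taken modulo $m$. Put $d_j=e_j'-e_j$, and define $A=I-E_0$ and $r_0$ by

$$E_0e_j=3d_{j+1},\qquad E_0d_j=\tfrac16e_j,\qquad r_0=\sum_{j=0}^{m-1}2^{-j}\big(d_j+\tfrac16e_j\big).$$

Then $2E_0^2$ is a permutation of the basis, so $\|E_0^2\|=\frac12$ and the spectral radius of $E_0$ is $2^{-1/2}$. From

$$E_0=3\sum_j d_{j+1}(e_j+e_j')^T+\tfrac16\sum_j e_je_j'^T$$

we get $\|E_0\|<7$. Hence $\|A\|<8$ and $\|A^{-1}\|=\|(I+E_0)(I-E_0^2)^{-1}\|<16$. Also $\|r_0\|<2$ and $\|r_{2j}^G\|\le2^{-j}\|r_0\|$.

We claim that, for $0\le k\le m$, we have $c_j=\pm e_j$ for $j<k$, and

$$r_k=2^{-m}\sum_{j<k}3^je_j'+\sum_{j=k}^{m-1}2^{-j}\big(d_j+\tfrac16e_j\big). \tag{4.1}$$

Suppose that this holds for some $k<m$. Using $E_0e_j'=\frac16e_j+3d_{j+1}$, $d_m=d_0$, and $Q_kd_j=e_j'$ for $j<k$, we find

$$\xi_k=r_k+\theta_kd_k,\qquad \theta_k=2^{-m}3^k-2^{-k}\ne0 .$$

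Therefore $Au_k=E_kq_k=-\frac16\theta_ke_k$. Removing the $e_k$-component of $\xi_k$ gives (4.1) for $k+1$. That component is $\frac16 2^{-k}-2^{-m}3^k\ne0$, so $\mu_k\ne0$ and there is no breakdown. This proves the claim, and we conclude that

$$\|r_m\|/\|r_0\|\ge\tfrac16\,(3/2)^m .$$

Thus the numerical radius in (2.5) cannot be replaced by the spectral radius, nor by $\|E_0^2\|^{1/2}$, even at the cost of a constant depending on $\|A\|$ and $\|A^{-1}\|$.

The example also shows that (3.1) can be of the right order. For $m/2\le k\le m$, the ratio $\|r_k\|/\|r_k^G\|$ is at least a constant times $(3\sqrt2/4)^{m/2}$, while $\Delta(1)\le96m$. So both sides of (3.1) are of order $m^2$.

## 5. CONCLUSIONS

In the absence of breakdown, the EN residual is the image of the GMRES residual under the product of the updated iteration matrices. This turns the inequality of Vuik and Van der Vorst into a two-sided estimate for each individual system. If $\|E_0\|\le1$, then $k$ steps of EN lie between $k$ and $2k$ steps of GMRES, and neither end can be improved. A few large singular values of $E_0$ can make EN much worse at single steps, but they have a bounded effect on average. For definite problems they cost a number of extra steps that is bounded independently of the tolerance.

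We do not claim that the constants in Section 3 are optimal. For $\|E_0\|<1$ we have determined the range of each $\|r_k\|$ separately, and not the set of all pairs of curves. The matrix in Example 1 is indefinite, and we leave open whether such growth is possible for definite matrices. Rounding errors and the scaling invariant variant EN3 of Vuik and Van der Vorst are not covered by our analysis.
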